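# Fingerprints for General Metrics: A Characterization by Reduction to $F_2$

Claude

*Autonomous unpublished manuscript*

## Abstract

Bachrach and Porat fingerprint highly similar sets by reducing Jaccard similarity to $F_2$ estimation, and ask how far this approach extends. We show that, for constant size and constant approximation, it extends to every metric that can be fingerprinted at all. Let $(X,d)$ be a finite metric space in which, for every $R$, an $s$-bit randomized protocol distinguishes distance at most $R$ from distance above $DR$. The protocol may be interactive, and may assume that its inputs are within distance $5DR$. We prove that for every $0<\alpha<1$, the power $d^\alpha$ agrees with a squared Euclidean distance up to a factor of $O\big(\frac{(sD)^\alpha}{\alpha(1-\alpha)}\big)$.

Consequently, a family of finite metrics has fingerprints of constant size and approximation if and only if some fixed power of the metrics embeds in Euclidean space with bounded distortion. This answers for general finite metrics a question of Guha and Indyk, which Andoni, Krauthgamer and Razenshteyn answered for norms. The factors $(sD)^\alpha$ and $\frac1{1-\alpha}$ are each necessary, and no bound in terms of $s$ and $D$ holds for $\alpha=1$.

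## 1. Introduction

A fingerprint, or sketch, replaces a large object by a few bits from which its distance to other objects can be estimated. Duplicate detection and recommender systems use fingerprints to decide which documents or users are close to a given one. Before designing such a system, one would like to know whether the chosen notion of distance has short fingerprints.

Bachrach and Porat [7] treat the Jaccard similarity $J(A,B)=\frac{|A\cap B|}{|A\cup B|}$. They assume that the compared sets are highly similar, reduce the problem to estimating the second moment $F_2$ of a difference of vectors, and shrink the resulting sketch by sampling. They ask whether this approach applies to other fingerprints, and where else a restriction on the inputs can help. The first question is close to a problem of Guha and Indyk [14]: characterize the distances that have short sketches.

In this paper we show that reduction to $F_2$ is a complete method for fingerprinting metrics with constant size and approximation. From any short protocols for comparing distances we construct vectors $v_x$ such that $F_2(v_x-v_y)$ approximates a power of $d(x,y)$. We assume nothing about the finite space beyond the metric axioms. This has three main consequences.

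- The best product of size and approximation is determined, up to absolute constants, by the Euclidean distortion of $d^{1/4}$.
- Interaction and a promise of high similarity do not enlarge the class of metrics that can be fingerprinted at every scale. Protocols of $s$ bits and approximation $D$ that use both can be replaced by two-bit fingerprints of approximation $O(sD)$ that use neither.
- The setting of [7] is universal. A family of metrics can be fingerprinted exactly when a power of its distance is, up to scaling and a constant factor, the Jaccard distance between highly similar sets.

Our transformation loses a factor of $O(s)$ in the approximation, so it does not preserve accuracy $1+\epsilon$. As in [7], we do not count the space used to store hash functions.

**Preliminaries and Paper Outline:** Throughout, $(X,d)$ is a finite metric space with at least two points, and $F_2(v)=\sum_i v[i]^2=\|v\|^2$. Two sets are *$t$-similar* if $J(A,B)>t$. Constants hidden in asymptotic notation are absolute.

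Let $R>0$ and $D\ge1$. An $s$-bit *test* with *radius* $R$ and *gap* $D$ is a public-coin protocol between a party holding $x\in X$ and a party holding $y\in X$. They exchange at most $s$ bits in any number of rounds, and the last bit is the verdict. The test must accept with probability

- at least $\frac23$ if $d(x,y)\le R$;
- at most $\frac13$ if $DR<d(x,y)\le5DR$.

Nothing is required beyond distance $5DR$, which models the promise of high similarity. A test is *promise-free* if the second condition holds whenever $d(x,y)>DR$.

An $s$-bit *fingerprint* is a random map $F:X\to\{0,1\}^s$, together with a rule that decides from $F(x)$, $F(y)$ and the coins, and meets the promise-free requirements. It is a special case of an $(s+1)$-bit promise-free test.

Following Ball [8], $X$ has *Markov type $p$ with constant $M$* if every stationary reversible Markov chain $(Z_i)$ on a finite state space mapped into $X$ satisfies
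$$E\,d(Z_0,Z_m)^p\le M^p\,m\,E\,d(Z_0,Z_1)^p\qquad\text{for all }m.$$
By the triangle inequality, **every metric has Markov type $1$ with constant $1$**. The characterization needs only $p=M=1$.

Section 3 derives the characterization from a building block that handles one radius. Section 4 constructs this block. Section 5 obtains streaming fingerprints for distances between sets, and Section 6 shows that our bounds are tight.

## 2. Related Work

Short sketches are known for $F_2$ [2], Hamming distance [17], Jaccard similarity [10, 7] and $\ell_p$ with $0<p\le2$ [15]. They transfer to any space that embeds in one of these with bounded distortion. Lower bounds are known for particular metrics, such as edit distance [4] and various classes of graphs [13].

The closest work is that of Andoni, Krauthgamer and Razenshteyn [5]. They show that a finite-dimensional *normed* space with $s$-bit sketches of approximation $D$ embeds in $\ell_{1-\epsilon}$ with distortion $O(sD/\epsilon)$. Their proof uses a direct sum theorem of Andoni, Jayram and Pătraşcu [3], which needs a protocol for the max-product of many copies of $X$. They obtain that protocol by adding the copies with random signs, and this step needs a vector space.

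Khot and Naor [16] showed that embedding in $\ell_{1-\epsilon}$ does not characterize sketchability for general metrics. To our knowledge, no characterization for general metrics was known. Figure 1 compares these results.

| | Spaces | Protocol needed for | Conclusion |
|---|---|---|---|
| This paper | all finite metrics | $X$, under a promise | $d^\alpha$ reduces to $F_2$ for all $\alpha<1$ |
| This paper | an example | $X$ | $d$ itself need not reduce to $F_2$ |
| [3] | all metrics | a max-product of $X$ | no strong Poincaré inequality |
| [5] | norms | $X$ | $X$ embeds in $\ell_{1-\epsilon}$ |
| [16] | an example | $X$ | $X$ need not embed in $\ell_{1-\epsilon}$ |

*Figure 1: Geometric consequences of short protocols*

Several of our ingredients are known.

- Duality between Euclidean embeddings and Poincaré inequalities appears in [18, 3, 5].
- The representation of transcripts by square roots of probabilities, and the cut-and-paste identity, come from [9] and are also used in [3].
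- Summing embeddings over scales goes back to Assouad [6], and averaging them over translations to [1].
- Random walks are standard in metric geometry [8, 20]. Sağlam [22] combines them with information theory to bound the communication needed for Hamming distance.

The new step is to build a random walk from the dual obstruction to an embedding, and to run the protocol on its two endpoints. The steps of the walk take the place of the coordinates of a product, so $X$ needs no product or linear structure.

## 3. Metric Distances Using $F_2$ Estimation

**Definition 1** (Reduction to $F_2$). For $\alpha>0$, let $K_\alpha(X)$ be the least $K$ for which there are real vectors $(v_x)_{x\in X}$ with
$$d(x,y)^\alpha\le F_2(v_x-v_y)\le K\,d(x,y)^\alpha\qquad\text{for all }x,y\in X.$$

Thus $K_\alpha(X)$ is the square of the Euclidean distortion of $d^{\alpha/2}$. It is the value of a semidefinite program of size polynomial in $|X|$.

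We use the following building block, proved as Theorem 4. Suppose that $X$ has Markov type $p\in[1,2]$ with constant $M$, and an $s$-bit test with radius $R$ and gap $D$. Then there are unit vectors $\phi(x)$ such that
$$F_2(\phi(x)-\phi(y))\le576\,s\Big(\frac{2M\,d(x,y)}{R}\Big)^p\quad\text{for all }x,y,\tag{1}$$
$$F_2(\phi(x)-\phi(y))\ge\tfrac14\quad\text{if }2DR<d(x,y)\le4DR.\tag{2}$$

**Theorem 1** (Tests give a reduction to $F_2$). *Suppose $X$ has $s$-bit tests with gap $D$ at every radius. Then for $0<\alpha<1$,*
$$K_\alpha(X)=O\Big(\frac{(sD)^\alpha}{\alpha(1-\alpha)}\Big).$$
*More generally, if $X$ also has Markov type $p\in[1,2]$ with constant $M$, then $K_\alpha(X)=O\big(\frac{(s^{1/p}MD)^\alpha}{\alpha(p-\alpha)}\big)$ for $0<\alpha<p$.*

*Proof.* The first statement is the case $p=M=1$ of the second. For $j\in\mathbb Z$, let $\phi_j$ be the block for radius $2^j$. Fix $x_0\in X$, and let $v_x$ be the concatenation of the vectors $2^{j\alpha/2}(\phi_j(x)-\phi_j(x_0))$. Then
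$$F_2(v_x-v_y)=\sum_j2^{j\alpha}F_2(\phi_j(x)-\phi_j(y)).$$

Let $x\ne y$ and put $\ell=2M(576s)^{1/p}d(x,y)$. Since the blocks consist of unit vectors, (1) bounds the $j$-th term by $2^{j\alpha}\min\{4,(\ell/2^j)^p\}$. We split the sum at $2^j=\ell$ and use $1-2^{-u}\ge3u/8$ for $0\le u\le2$:
$$F_2(v_x-v_y)\le\frac{4\ell^\alpha}{1-2^{-\alpha}}+\frac{\ell^\alpha}{1-2^{\alpha-p}}=O\Big(\frac{\ell^\alpha}{\alpha(p-\alpha)}\Big).$$
In particular the finitely many vectors $v_x$ lie in $\ell_2$, and span a Euclidean space of finite dimension.

For the lower bound, choose $j$ with $2D2^j<d(x,y)\le4D2^j$. By (2), this term alone is at least $\frac14\big(\frac{d(x,y)}{4D}\big)^\alpha$. Rescaling the vectors gives the theorem. □

The converse uses the random projection hash of [11].

**Lemma 1** (Two-bit fingerprints). *For every $\alpha>0$, the space $X$ has two-bit fingerprints with gap $(1296K_\alpha(X))^{1/\alpha}$ at every radius.*

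*Proof.* We first distinguish $\|v-v'\|\le r$ from $\|v-v'\|\ge36r$ in Euclidean space. Choose a standard Gaussian vector $g$, a uniform $\xi\in[0,1]$, and an independent uniform two-bit label for each integer. The fingerprint of $v$ is the label of its *cell* $\lfloor\langle g,v\rangle/(3r)+\xi\rfloor$. We accept if the labels agree.

Let $a=\|v-v'\|/(3r)$, and let $N$ be a standard normal variable. If $a\le\frac13$, the cells differ with probability at most $E|aN|\le\frac13$. If $a\ge12$, they coincide with probability at most $\Pr[|aN|<1]\le\frac1{12}$, so we accept with probability at most $\frac1{12}+\frac14=\frac13$.

Now apply this to the vectors of Definition 1, with $r=\sqrt{K_\alpha(X)R^\alpha}$. □

**Theorem 2** (The best product of size and gap). *The infimum of $sD$, over all $(s,D)$ such that $X$ has $s$-bit tests with gap $D$ at every radius, is $\Theta(K_{1/2}(X)^2)$. For any such $(s,D)$, the space $X$ has two-bit fingerprints with gap $O(sD)$ at every radius.*

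*Proof.* Theorem 1 gives $K_{1/2}(X)^2=O(sD)$. Lemma 1 gives two-bit fingerprints, and hence three-bit tests, with gap $O(K_{1/2}(X)^2)$. □

**Theorem 3** (Characterization). *For a family $\mathcal X$ of finite metric spaces, the following are equivalent.*

*(a) For some $s$ and $D$, every member has $s$-bit tests with gap $D$ at every radius.*

*(b) For some $s$ and $D$, every member has $s$-bit fingerprints with gap $D$ at every radius.*

*(c) For some $\alpha>0$, $K_\alpha$ is bounded on $\mathcal X$.*

*(d) For every $0<\alpha<1$, $K_\alpha$ is bounded on $\mathcal X$.*

*(e) There are $\beta>0$ and $K$ such that, for every $X\in\mathcal X$ and $t<1$, some pairwise $t$-similar finite sets $(A_x)_{x\in X}$ and some $\lambda>0$ satisfy*
$$\lambda\,d(x,y)^\beta\le1-J(A_x,A_y)\le K\lambda\,d(x,y)^\beta\qquad\text{for all }x,y.$$

*Proof.* Theorem 1 gives (a)⇒(d), and Lemma 1 gives (c)⇒(b). The implications (d)⇒(c) and (b)⇒(a) are immediate.

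For (c)⇒(e), take $\beta=\alpha/2$ and the vectors of Definition 1. For Gaussian $g$, the quantity $E|\langle g,v_x-v_y\rangle|$ is proportional to $\|v_x-v_y\|$. Take enough independent projections, scale them, round them, and shift them to be nonnegative integers. Writing these integers in unary gives sets $B_x$ for which $|B_x\triangle B_y|$ is proportional to $\|v_x-v_y\|$ up to a factor of $2$. Let $A_x$ be $B_x$ together with $n$ new items common to all the sets. Then
$$1-J(A_x,A_y)=\frac{|B_x\triangle B_y|}{n+|B_x\cup B_y|}.$$
For large $n$ the sets are $t$-similar, and the denominators agree up to a factor of $2$.

For (e)⇒(c), recall that $J(A,B)$ is the probability that $A$ and $B$ have the same first item in a random order [10]. It is therefore an inner product of unit vectors associated with $A$ and $B$, and $1-J(A,B)$ is half their squared distance. □

## 4. Constructing $F_2$ Blocks from Tests

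Fix a space $X$ of Markov type $p\in[1,2]$ with constant $M$, and an $s$-bit test with radius $R$ and gap $D$. Call a pair *far* if $2DR<d(x,y)\le4DR$. If the test is promise-free, call every pair with $d(x,y)>2DR$ far. Put
$$c(x,y)=\Big(\frac{2M\,d(x,y)}{R}\Big)^p.$$

We first meet the requirements of a block on average, and then pass to all pairs by duality. Sums over pairs range over ordered pairs of distinct points. Fix a symmetric probability distribution $\mu$ on far pairs, and symmetric weights $w(x,y)\ge0$ with
$$\sum w(x,y)\,c(x,y)\le\frac1{2304\,s}.\tag{3}$$
We seek vectors that are well separated under $\mu$ and close under $w$.

**Running the test on a random walk:** We walk on $X$ according to $w$ and give the two endpoints to the parties. The transcript reveals at most $s$ bits about the whole walk, so it reveals little about some step. We represent a point by the distribution of the transcript given that the walk is at that point at that step. Neighboring points then get similar distributions. Far points get different ones, because the walk is too short to change the answer of the test.

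### 4.1. The $F_2$ Block

**Definition 2** (The walk). Let $\nu$ be the marginal of $\mu$, and let $\pi$ be the average of $\nu$ and the uniform distribution on $X$. Thus $\pi>0$ and $\nu\le2\pi$. For an integer $T\ge1$, set
$$P(x,y)=\frac{24s\,w(x,y)}{T\,\pi(x)}\quad(y\ne x),\qquad P(x,x)=1-\sum_{y\ne x}P(x,y).$$
Choose $T$ so large that $P(x,x)\ge\frac12$ for every $x$. Let $Z_0,\dots,Z_T$ be the Markov chain with transition matrix $P$ and $Z_0\sim\pi$.

Since $w$ is symmetric, the chain is reversible and stationary. For $x\ne y$,
$$\Pr[Z_i=x,\ Z_{i+1}=y]=\frac{24s}{T}\,w(x,y).\tag{4}$$

**Definition 3** (Transcript vectors). A transcript consists of the public coins and the messages. Since $X$ is finite, we may assume that the coins take finitely many values. Let $\Pi$ be the transcript of the test on $(Z_0,Z_T)$, with coins independent of the walk. For $0\le i\le T$ and $x\in X$, define the unit vector $\Phi_i(x)$, indexed by transcripts $\sigma$, by
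$$\Phi_i(x)[\sigma]=\sqrt{\Pr[\Pi=\sigma\mid Z_i=x]}.$$
Write $\rho_i(x,y)=F_2(\Phi_i(x)-\Phi_i(y))$.

**Lemma 2** (The walk stays close). *For $0\le m\le T$, we have $\Pr[d(Z_0,Z_m)>R/2]\le\frac1{96}$.*

*Proof.* By Markov's inequality, Markov type, (4) and (3), the probability is at most
$$\Big(\frac2R\Big)^pM^p\,m\cdot\frac{24s}T\sum w(x,y)\,d(x,y)^p\le24s\sum w(x,y)\,c(x,y)\le\frac1{96}.\qquad\square$$

**Lemma 3** (Some step is smooth). *There is an $i<T$ with $\sum w(x,y)\rho_i(x,y)\le\frac14$.*

*Proof.* We measure information in nats. The coins are independent of the walk, and given the coins there are at most $2^s$ transcripts. Hence $I(\Pi;Z_0,\dots,Z_T)\le s\ln2$. By the Markov property,
$$I(\Pi;Z_{i+1}\mid Z_0,\dots,Z_i)=I(\Pi,Z_0,\dots,Z_{i-1};Z_{i+1}\mid Z_i)\ge I(\Pi;Z_{i+1}\mid Z_i).$$
The same holds for the reversed walk. The chain rule, applied in each direction, gives
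$$\sum_{i<T}I(\Pi;Z_{i+1}\mid Z_i)\le s\ln2,\qquad\sum_{i<T}I(\Pi;Z_i\mid Z_{i+1})\le s\ln2.\tag{5}$$

Let $\Psi_i$ be the entrywise square root of the distribution of $\Pi$ given $(Z_i,Z_{i+1})$. Any two distributions satisfy $\mathrm{KL}(q\|q')\ge F_2(\sqrt q-\sqrt{q'})$. Therefore
$$E\,F_2(\Psi_i-\Phi_i(Z_i))\le I(\Pi;Z_{i+1}\mid Z_i),\qquad E\,F_2(\Psi_i-\Phi_{i+1}(Z_{i+1}))\le I(\Pi;Z_i\mid Z_{i+1}).$$
Put $Y_i=F_2(\Phi_i(Z_i)-\Phi_{i+1}(Z_{i+1}))$. From $F_2(a+b)\le2F_2(a)+2F_2(b)$ and (5) we obtain $\sum_{i<T}EY_i\le4s\ln2$.

It remains to replace $\Phi_{i+1}$ by $\Phi_i$. Let $B$ be the event $Z_i\ne Z_{i+1}$, and let $G=F_2(\Phi_{i+1}(Z_{i+1})-\Phi_i(Z_{i+1}))$. Since $\rho_i(Z_i,Z_{i+1})$ vanishes outside $B$,
$$E\rho_i(Z_i,Z_{i+1})\le2E[1_BY_i]+2E[1_BG].$$
The variable $G$ depends only on $Z_{i+1}$. Given $Z_{i+1}$, the event $B$ has probability at most $\frac12$, by reversibility and the choice of $T$. Hence $E[1_BG]\le E[1_{B^c}G]=E[1_{B^c}Y_i]$, and so $E\rho_i(Z_i,Z_{i+1})\le2EY_i$. Summing over $i$ and using (4),
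$$\frac{24s}T\sum_{i<T}\sum w(x,y)\rho_i(x,y)\le8s\ln2<6s.$$
Some $i$ therefore satisfies the claim. □

**Lemma 4** (Far pairs are separated). *For every $i$, we have $\sum\mu(x,y)\rho_i(x,y)\ge\frac12$.*

*Proof.* For $x,y\in X$, draw $x'\sim P^i(x,\cdot)$ and $y'\sim P^{T-i}(y,\cdot)$ independently. Let $q_{xy}$ be the distribution of the transcript on $(x',y')$. By reversibility and the Markov property, $\Phi_i(x)=\sqrt{q_{xx}}$.

For fixed coins, the inputs that produce given messages form a rectangle. Since $x'$ and $y'$ are independent, it follows that $q_{xy}(\sigma)=a_\sigma(x)b_\sigma(y)$ for nonnegative functions $a_\sigma,b_\sigma$. In particular,
$$q_{xx}(\sigma)\,q_{yy}(\sigma)=q_{xy}(\sigma)\,q_{yx}(\sigma).$$
We apply this identity to the accepting transcripts only, and then bound each geometric mean by the arithmetic mean:
$$\begin{aligned}\langle\Phi_i(x),\Phi_i(y)\rangle&=\sum_{\sigma\text{ accepts}}\sqrt{q_{xy}(\sigma)q_{yx}(\sigma)}+\sum_{\sigma\text{ rejects}}\sqrt{q_{xx}(\sigma)q_{yy}(\sigma)}\\&\le\tfrac12\big(q_{xy}(\text{accept})+q_{yx}(\text{accept})+q_{xx}(\text{reject})+q_{yy}(\text{reject})\big).\end{aligned}$$

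Let $u(x)$ and $u'(x)$ be the probabilities that the walk from $x$ ends more than $R/2$ away after $i$ steps and after $T-i$ steps, respectively. Two points within $R/2$ of $x$ are within $R$ of each other, so
$$q_{xx}(\text{reject})\le\tfrac13+u(x)+u'(x).$$
If $(x,y)$ is far and each point moves by at most $R/2$, the new distance exceeds $DR$. If the original distance was at most $4DR$, the new one is at most $5DR$. The test must therefore reject the new pair with probability at least $\frac23$, so
$$q_{xy}(\text{accept})\le\tfrac13+u(x)+u'(y).$$
The same bounds hold with $x$ and $y$ exchanged. Hence every far pair satisfies
$$\langle\Phi_i(x),\Phi_i(y)\rangle\le\tfrac23+u(x)+u'(x)+u(y)+u'(y).$$

By Lemma 2 and $\nu\le2\pi$, each of the last four terms has mean at most $\frac1{48}$ under $\mu$. The mean inner product is thus at most $\frac34$. The claim follows from $\rho_i(x,y)=2-2\langle\Phi_i(x),\Phi_i(y)\rangle$. □

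**Theorem 4** (The block). *Suppose $X$ has Markov type $p\in[1,2]$ with constant $M$, and an $s$-bit test with radius $R$ and gap $D$. Then there are unit vectors satisfying (1) and (2). If the test is promise-free, they can be chosen so that the bound in (2) holds whenever $d(x,y)>2DR$.*

*Proof.* Let $\mathcal K$ be the set of matrices $\rho(x,y)=F_2(\phi(x)-\phi(y))$ arising from unit vectors. It is an affine image of the set of positive semidefinite matrices with unit diagonal, so it is compact and convex. We need some $\rho\in\mathcal K$ with $\rho-\frac14\ge0$ on far pairs and $576s\,c-\rho\ge0$ on all pairs.

Suppose there is none. The vectors formed by these left-hand sides then make up a compact convex set that misses the nonnegative orthant. Strict separation gives weights $\mu\ge0$ on far pairs and $w\ge0$ on all pairs such that
$$\sum\mu\cdot\big(\rho-\tfrac14\big)+\sum w\cdot(576s\,c-\rho)<0\qquad\text{for all }\rho\in\mathcal K.\tag{6}$$
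Since $\rho$ and $c$ are symmetric, we may take $\mu$ and $w$ symmetric.

The choice $\rho=0$ gives $576s\sum wc<\frac14\sum\mu$. So $\mu\ne0$, and after scaling both weights to make $\sum\mu=1$, condition (3) holds. Lemmas 3 and 4 now give $\rho_i\in\mathcal K$ with $\sum\mu\rho_i\ge\frac12$ and $\sum w\rho_i\le\frac14$. For this matrix the left side of (6) is nonnegative, a contradiction. □

**Further consequences:** The block turns any Poincaré inequality into a lower bound for $X$ itself, where [3] bounds a product of copies of $X$.

**Corollary 1** (Lower bounds). *Let $\mu_0$ be a distribution on pairs at distance at most $r$, and $\mu_1$ a distribution on pairs at distance above $\Delta>0$. Suppose that $E_{\mu_1}F_2(v_x-v_y)\le\Lambda\,E_{\mu_0}F_2(v_x-v_y)$ for all vectors $(v_x)$. Then every $s$-bit promise-free test with radius $\Delta/(2D)$ and gap $D$ satisfies $sD\ge\Delta/(9216\Lambda r)$.*

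*Proof.* Theorem 4 with $p=M=1$ gives $\frac14\le\Lambda\cdot2304\,sDr/\Delta$. □

A space *threshold-embeds* in Hilbert space with constant $K$ if, for every $\tau>0$, some $1$-Lipschitz map into Hilbert space keeps all pairs at distance at least $\tau$ at least $\tau/K$ apart. Ding, Lee and Peres [12] proved that such a space has Markov type $2$, with a constant depending only on $K$. Having short fingerprints is exactly the additional condition needed for a converse.

**Corollary 2** (Threshold embeddings). *A family of finite metrics threshold-embeds in Hilbert space with a bounded constant if and only if it has Markov type $2$ with a bounded constant and satisfies the conditions of Theorem 3.*

*Proof.* Condition (b) supplies promise-free tests, say of $s$ bits and gap $D$. Apply Theorem 4 with $p=2$ and $R=\tau/(3D)$. After rescaling, this is a threshold embedding with $K=288MD\sqrt s$.

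Conversely, Markov type $2$ follows from [12]. Composing the map for $\tau=36KR$ with the Euclidean fingerprint in the proof of Lemma 1 gives a two-bit fingerprint with radius $R$ and gap $36K$. □

## 5. Fingerprints for Streams

The fingerprint of Lemma 1 may need access to the whole object. For sets whose distance depends only on their symmetric difference, it can be replaced by one that uses a single table lookup and XOR per element. As in [7], a stream lists each element of its set once.

**Theorem 5** (Streaming and sampling). *Let $X$ consist of all subsets of a finite universe $U$, with a metric of the form $d(A,B)=f(A\triangle B)$. Suppose $X$ has $s$-bit tests with gap $D$ at every radius. Then for every $R$:*

1. *There is a random $h:U\to\{0,1\}^2$ such that $\bigoplus_{u\in A}h(u)$, compared for equality, is a fingerprint with radius $R$ and gap $O(sD)$.*
2. *If $f$ is monotone under inclusion, there is a random sample $S\subseteq U$ such that accepting when $A\cap S=B\cap S$ meets the same guarantees.*

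*Proof.* Take vectors attaining $K=K_\alpha(X)$. For $z\subseteq U$, let $\psi(z)$ be the mean of $F_2(v_{A\triangle z}-v_A)$ over uniform $A$. Let $\hat v(\theta)$, for $\theta\subseteq U$, be the Fourier coefficients of $A\mapsto v_A$, and put $m_\theta=4F_2(\hat v(\theta))$. Parseval's identity and Definition 1 give
$$\psi(z)=\sum_{\theta:\ |\theta\cap z|\text{ odd}}m_\theta,\qquad f(z)^\alpha\le\psi(z)\le Kf(z)^\alpha.\tag{7}$$

Set $\alpha=\frac12$ and $\lambda=6K\sqrt R$. Keep each $\theta$ independently with probability $1-e^{-m_\theta/\lambda}$, and give each kept set an independent uniform two-bit label. Let $h(u)$ be the XOR of the labels of the kept sets that contain $u$.

Let $z=A\triangle B$. With probability $e^{-\psi(z)/\lambda}$, no kept set meets $z$ in an odd number of items, and the fingerprints agree. Otherwise they agree with probability $\frac14$. If $f(z)\le R$, we accept with probability at least $e^{-1/6}>\frac23$. If $f(z)>324K^2R$, we accept with probability at most $e^{-3}+\frac14<\frac13$. Since $K^2=O(sD)$ by Theorem 1, the first claim follows.

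For the second, let $S$ be the union of the kept sets. The samples agree with probability $e^{-\psi'(z)/\lambda}$, where $\psi'(z)=\sum_{\theta\cap z\ne\emptyset}m_\theta\ge\psi(z)$. For a uniform subset $z'\subseteq z$, monotonicity gives $\psi'(z)=2E\psi(z')\le2K\sqrt{f(z)}$. The acceptance probabilities in the two cases are therefore at least $e^{-1/3}>\frac23$ and at most $e^{-3}$. □

## 6. Tightness of the Reduction

**Theorem 6** (Dependence on size and gap). *For all $s\ge12$ and $D\ge8$, some space $X$ has $s$-bit promise-free tests with gap $D$ at every radius, and $K_\alpha(X)=\Omega((sD)^\alpha)$ for all $0<\alpha\le1$.*

*Proof.* We use the following consequence of [19, Lemma 3.1]. For $D\ge8$, every $n$-point metric has a random partition into clusters of diameter at most $DR$, in which any given ball of radius $R$ lies inside one cluster with probability at least $n^{-16/D}$.

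Publicly draw $\lceil2n^{16/D}\rceil$ such partitions, and give the clusters independent two-bit labels. The first party names a partition that keeps the ball around $x$ whole, or the first partition if there is none. It also sends the label of its cluster. The second party accepts if its own cluster has that label. Close pairs are accepted with probability at least $1-e^{-2}$, and pairs beyond $DR$ with probability $\frac14$. For $n=2^{\lfloor sD/32\rfloor}$ this uses at most $s/2+6\le s$ bits.

Let $X$ be a $3$-regular expander on $n$ vertices. As in [18], the spectral gap bounds the mean of $F_2(v_x-v_y)$ over all pairs by a constant times its mean over edges. A constant fraction of the pairs are at distance $\Omega(\log n)$. Hence $K_\alpha(X)=\Omega((\log n)^\alpha)$. □

### 6.1. The Exponent Must Be Below One

We now construct spaces with short fingerprints whose distance does not itself reduce to $F_2$. As with the diamond graphs [21], each level of a recursion adds to the distortion.

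**Definition 4** (Labelings). Take the complete $6$-ary tree with levels $0,\dots,k$. Name the children of a node $v$ as $v_{a,b}$, with $a\in\{1,2,3\}$ and $b\in\{0,1\}$. A *labeling* $\theta$ assigns an element of $\mathbb Z/2$ to each node so that, at every internal node $v$:

- $\theta(v)=\theta(v_{1,0})+\theta(v_{2,0})+\theta(v_{3,0})$;
- the sum $\theta(v_{a,0})+\theta(v_{a,1})$ is the same for all $a$. We denote it by $\tau_v(\theta)$.

The labelings form a vector space over $\mathbb Z/2$. Let $X_k$ be its dual space. It contains the forms $\tau_v$, and is spanned by the forms $e_v(\theta)=\theta(v)$.

**Definition 5** (The metric). For $0\le j\le k$, let $\mathcal L_j$ be the following distribution. Label levels $0,\dots,j$ by a uniformly random labeling of the tree of depth $j$. At each internal node $v$ of level at least $j$, independently choose a uniform $a_v\in\{1,2,3\}$. Copy the label of $v$ to $v_{a_v,0}$ and $v_{a_v,1}$, and label its other children $0$. For $z\in X_k$, define
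$$Q_j(z)=\Pr_{\theta\sim\mathcal L_j}[z(\theta)=1],\qquad f(z)=\max_j3^{-j}Q_j(z),\qquad d(x,y)=f(x+y).$$

Each $Q_j$ is subadditive, and $Q_k(z)=\frac12$ for $z\ne0$, so $d$ is a metric.

Given the label of a node, its children have eight valid labelings. Over these, the label of each child is uniform, and so is $\tau_v$. The root label is also uniform. Hence
$$Q_j(e_v)=\tfrac12\,3^{j-m}\quad\text{if }v\text{ has level }m\ge j,\qquad Q_m(\tau_v)=\tfrac12\quad\text{if }v\text{ has level }m-1.\tag{8}$$

**Lemma 5** (Long vectors are detected). *If $f(z)>\frac12\,3^{-j}$, then $Q_j(z)\ge\frac15$.*

*Proof.* Write $z$ as a sum of forms $e_v$. Under any $\mathcal L_i$ with $i\le j$, the labels below level $j$ are produced by copying. We can therefore write
$$z(\theta)=z_0(\theta)+\sum_{v\text{ of level }j}\xi_v\,\theta(v).$$
Here $z_0$ is a fixed linear form in the labels of levels $0,\dots,j$, and the bit $\xi_v$ depends only on the choices $a_u$ in the subtree of $v$. These bits are independent of each other and of the labels of levels $0,\dots,j$, and their distribution does not depend on $i$. By moving $e_v$ into $z_0$ when needed, we may assume that $p_v=\Pr[\xi_v=1]\le\frac12$. Put $H=\sum_vp_v$.

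Suppose that $Q_j(z)<\frac15$. We have
$$1-2Q_j(z)=E_{\theta\sim\mathcal L_j}\Big[(-1)^{z_0(\theta)}\prod_{v\text{ of level }j:\ \theta(v)=1}(1-2p_v)\Big].$$
The product lies in $[0,1]$. If $z_0$ were nonzero on labelings of depth $j$, the sign would be negative with probability $\frac12$, giving $Q_j(z)\ge\frac14$. So $z_0$ vanishes on these labelings.

The real variable $Y=\sum_vp_v\theta(v)$ lies in $[0,H]$ and has mean $H/2$. By convexity,
$$1-2Q_j(z)\le Ee^{-2Y}\le\tfrac12\big(1+e^{-2H}\big).$$
Since $(1-e^{-2})/4>\frac15$, we conclude that $H<1$.

For $i\le j$, a union bound and (8) now give $Q_i(z)\le\sum_vp_vQ_i(e_v)\le\frac12\,3^{i-j}$. For $i>j$, we have $3^{-i}Q_i(z)\le\frac13\,3^{-j}$. Thus $f(z)\le\frac12\,3^{-j}$. □

**Theorem 7** (Dependence on the exponent). *For every $k\ge1$, the space $X_k$ has five-bit fingerprints with gap $23$ at every radius. However, $K_1(X_k)\ge k/6$, and $K_\alpha(X_k)\ge\frac1{18}\min\{k,\frac1{1-\alpha}\}$ for $0<\alpha<1$.*

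*Proof.* All distances are at most $1$, so for $R>\frac1{15}$ we may always accept. Otherwise, take the largest $j\le k$ with $3^{-j}\ge15R$. The fingerprint of $x$ lists its values on five independent labelings from $\mathcal L_j$, and we accept on equality.

Let $z=x+y$. If $f(z)\le R$, then $Q_j(z)\le3^jR\le\frac1{15}$, and we reject with probability at most $\frac13$. If $f(z)>23R$, then $Q_j(z)\ge\frac15$. For $j<k$ this follows from $3^{-j}<45R$ and Lemma 5, and for $j=k$ it follows from $z\ne0$. We then accept with probability at most $(4/5)^5<\frac13$.

For the lower bound, let $0<\alpha\le1$ and $K=K_\alpha(X_k)$. The characters of $X_k$ are $x\mapsto(-1)^{x(\theta)}$, where $\theta$ is a labeling. As in (7), there are weights $m_\theta\ge0$ such that $\psi(z)=\sum_{\theta:z(\theta)=1}m_\theta$ satisfies $f^\alpha\le\psi\le Kf^\alpha$.

Reading bits as integers, every labeling satisfies
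$$\frac16\sum_{a,b}\theta(v_{a,b})\ge\frac13\theta(v)+\frac16\tau_v(\theta).$$
Indeed, if $\tau_v(\theta)=1$, exactly three children are labeled $1$. If $\tau_v(\theta)=0$ and $\theta(v)=1$, at least two are.

Let $A_n$ be the mean of $\psi(e_v)$ over the nodes of level $n$. Multiply the last inequality by $m_\theta$, sum over $\theta$, and average over the nodes $v$ of level $n-1$. By (8), these nodes have $f(\tau_v)\ge\frac12\,3^{-n}$, so
$$A_n\ge\tfrac13A_{n-1}+\tfrac16\big(\tfrac12\,3^{-n}\big)^\alpha.$$
Also by (8), every leaf has $f(e_v)=\frac12\,3^{-k}$, so $A_k\le K(\frac12\,3^{-k})^\alpha$. Unrolling the recursion gives
$$K\ge\frac16\sum_{l=0}^{k-1}3^{-l(1-\alpha)}.$$
For $\alpha=1$ this is $k/6$. For $\alpha<1$, at least $\min\{k,\frac1{1-\alpha}\}$ of the terms in the sum are at least $\frac13$. □

## 7. Conclusions

We characterized the families of finite metrics that have fingerprints of constant size and approximation: they are those for which a power of the distance reduces to $F_2$. The same families arise if we allow interaction and a promise of high similarity. For set distances determined by the symmetric difference, the fingerprints can be maintained in a stream, and for monotone ones sampling suffices. In this sense, both techniques of [7] are universal.

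For a designer, looking for such a fingerprint is the same task as looking for a Euclidean embedding of $d^{1/4}$. A proof that no good embedding exists rules out every short protocol.

Three questions remain open. Which metrics have fingerprints of accuracy $1+\epsilon$ whose size depends only on $\epsilon$? When a protocol is efficient, can the vectors $v_x$ be computed in time polynomial in the description length of $x$? Finally, can the phenomenon of Theorem 7 occur in a normed space? The corresponding question for embeddings in $\ell_1$ is equivalent to a problem of Kwapień [5].

## References

[1] Aharoni, I., Maurey, B., Mityagin, B., 1985. Uniform embeddings of metric spaces and of Banach spaces into Hilbert spaces. Israel J. Math. 52.

[2] Alon, N., Matias, Y., Szegedy, M., 1999. The space complexity of approximating the frequency moments. JCSS 58 (1).

[3] Andoni, A., Jayram, T. S., Pătraşcu, M., 2010. Lower bounds for edit distance and product metrics via Poincaré-type inequalities. In: SODA.

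[4] Andoni, A., Krauthgamer, R., 2010. The computational hardness of estimating edit distance. SIAM J. Comput. 39 (6).

[5] Andoni, A., Krauthgamer, R., Razenshteyn, I., 2015. Sketching and embedding are equivalent for norms. In: STOC. arXiv:1411.2577.

[6] Assouad, P., 1983. Plongements lipschitziens dans $\mathbb R^n$. Bull. Soc. Math. France 111.

[7] Bachrach, Y., Porat, E., 2015. Fingerprints for highly similar streams. Information and Computation 244.

[8] Ball, K., 1992. Markov chains, Riesz transforms and Lipschitz maps. Geom. Funct. Anal. 2.

[9] Bar-Yossef, Z., Jayram, T. S., Kumar, R., Sivakumar, D., 2004. An information statistics approach to data stream and communication complexity. JCSS 68 (4).

[10] Broder, A., Charikar, M., Frieze, A., Mitzenmacher, M., 2000. Min-wise independent permutations. JCSS 60 (3).

[11] Datar, M., Immorlica, N., Indyk, P., Mirrokni, V., 2004. Locality-sensitive hashing scheme based on $p$-stable distributions. In: SoCG.

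[12] Ding, J., Lee, J. R., Peres, Y., 2013. Markov type and threshold embeddings. Geom. Funct. Anal. 23.

[13] Esperet, L., Harms, N., Kupavskii, A., 2022. Sketching distances in monotone graph classes. arXiv:2202.09253.

[14] Guha, S., Indyk, P., 2006. Characterizing sketchable distances. In: McGregor, A. (Ed.), Open Problems in Data Streams and Related Topics, IITK Workshop.

[15] Indyk, P., 2006. Stable distributions, pseudorandom generators, embeddings, and data stream computation. J. ACM 53 (3).

[16] Khot, S., Naor, A., 2019. The Andoni–Krauthgamer–Razenshteyn characterization of sketchable norms fails for sketchable metrics. In: SODA. arXiv:1810.04321.

[17] Kushilevitz, E., Ostrovsky, R., Rabani, Y., 2000. Efficient search for approximate nearest neighbor in high dimensional spaces. SIAM J. Comput. 30 (2).

[18] Linial, N., London, E., Rabinovich, Y., 1995. The geometry of graphs and some of its algorithmic applications. Combinatorica 15 (2).

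[19] Mendel, M., Naor, A., 2007. Ramsey partitions and proximity data structures. J. Eur. Math. Soc. 9 (2).

[20] Naor, A., 2021. An average John theorem. Geometry & Topology 25.

[21] Newman, I., Rabinovich, Y., 2003. A lower bound on the distortion of embedding planar metrics into Euclidean space. Discrete Comput. Geom. 29.

[22] Sağlam, M., 2018. Near log-convexity of measured heat in (discrete) time and consequences. In: FOCS. arXiv:1808.06717.
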